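# Catapult dynamics on general data: from quadratic models to wide neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu, Radhakrishnan and Belkin proved that the quadratic approximation of a two-layer ReLU network has a "catapult phase" when it is trained on one example or on one-dimensional inputs. We prove this for every training set, on an interval of super-critical learning rates that does not shrink with the width. We obtain the exact order of the loss spike and convergence to a global minimum. We then prove the catapult for neural networks themselves: smooth networks of any depth with a non-degenerate kernel, and two-layer ReLU networks with positively correlated inputs. For smooth networks near the critical learning rate we determine the whole trajectory. The loss is a $\operatorname{sech}^2$ pulse of explicit height, and the top eigenvalue of the tangent kernel is reflected across the stability threshold.

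## 1 Introduction

A neural network of large width $m$, trained with a small learning rate $\eta$, stays close to its linearization (Jacot et al., 2018; Lee et al., 2019). Let $\lambda_0$ be the top eigenvalue of the tangent kernel at initialization, and put
$$\delta:=\eta\lambda_0-2 .$$
Gradient descent (GD) on the linearization diverges once $\delta>0$. Lewkowycz et al. (2020) found that the network often still converges. Its loss grows exponentially, its kernel shrinks, and the loss comes back down. They named this the catapult phase and analyzed it for two-layer linear networks.

Zhu et al. (2024a) proved the catapult for the *Neural Quadratic Model* (NQM), the second-order Taylor expansion of a two-layer ReLU network. Their theorems assume a single training example or one-dimensional inputs. For $\delta\in[\epsilon,2-\epsilon]$ with $\epsilon=\Theta(\log m/\sqrt m)$, they show that the loss reaches $\Omega(m\delta^2/\log m)$ and later falls to $O(1)$. In both settings the eigenvectors of the kernel never move, and training reduces to recursions in two scalars. This reduction is lost on general data. Does the catapult survive, and does it occur in the non-linear networks that the NQM is meant to describe?

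**Main Contributions.** We answer both questions for $m^{-1/2}\ll\delta\le c$, where $c>0$ does not depend on the width.

- **The NQM on every training set (Theorem 1).** The loss rises to $\Theta(m\delta^2)$, and GD converges to a global minimum. The kernel may be singular, and several of its eigenvalues may be unstable. In the settings of Zhu et al. we obtain the order $\Theta(m\delta^2)$ on their whole range of learning rates, which removes the factor $\log m$.
- **Smooth networks of any depth (Theorem 2).** GD converges to zero loss. Uniformly in time, and to leading order in $\delta$, the loss and the top kernel eigenvalue satisfy
$$\mathcal L(t)\approx\frac{2\delta^2}{\eta^3|\nabla\lambda(w_0)|^2}\operatorname{sech}^2\big(\delta(t-t_*)\big),\qquad \eta\lambda(t)\approx2-\delta\tanh\big(\delta(t-t_*)\big).$$
- **The two-layer ReLU network (Theorem 3).** For non-parallel inputs with positive inner products and fixed $\delta\in(0,c]$, the loss rises to $\Theta(m\delta^2)$ and converges to zero.

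The constant $c$ is small and depends on the data and the model. On general data we do not reach $\eta\lambda_0=4$. For smooth networks, no constant works for all activations (Proposition 1).

To our knowledge, these are the first proofs of the catapult for wide non-linear networks on general multi-dimensional data. Meltzer et al. (2023) keep the weights of quadratic models and homogeneous networks bounded by comparing the kernel with the weight norm. This yields super-critical rates when the comparison loses less than a factor of two, as it does for a ReLU network with one example. Wang et al. (2022) and Liang & Montúfar (2026) treat factorization problems, and part 3 of Theorem 1 uses the invariant region of the latter. Spikes in SGD are studied by Zhu et al. (2024b) and Gess & Heydecker (2026).

The closest general results are local. Gan (2026) gives convergence near a critically stable minimum of a fixed $C^4$ loss, under hypotheses that include a simple top eigenvalue and a positive first Lyapunov coefficient. MacDonald & Vidal (2026) give normal forms and rates near a manifold of locally flattest minima. The feedback between oscillation and sharpness is due to Damian et al. (2023), and our limiting system (6) is their two-variable model without progressive sharpening. Overshoot of the threshold in toy models appears in Phunyaphibarn et al. (2023).

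**Uniformity in the width.** During a catapult the weights travel a distance of order $\delta\sqrt m$. A local theorem with an unquantified neighbourhood does not cover this, and the Hessian of a wide network is not uniformly controlled at that distance. We use the fact that the *sum over time* of the rescaled residuals stays bounded as $\delta\to0$. Because of this, an expansion of the Jacobian at the initial point alone is enough. Repeated eigenvalues in the NQM are handled separately, by a Lyapunov function.

## 2 Notation and preliminary

We write $|\cdot|$ for Euclidean and spectral norms. The training set $\{(x_j,y_j)\}_{j=1}^n$ is fixed. The matrix $X\ne0$ has rows $x_j^T\in\mathbb R^d$, and the usual factor $1/\sqrt d$ is absorbed into the inputs. Constants may depend on the training set, the depth and the activation, but not on $m$, $\eta$ or $t$. "With high probability" (w.h.p.) means with probability tending to $1$ as $m\to\infty$. We fix an arbitrary sequence $\omega_m\to\infty$.

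**Models.** A network with $L$ hidden layers is
$$h^1=W^1x,\qquad h^{l}=m^{-1/2}W^{l}\sigma(h^{l-1}),\qquad f(w;x)=m^{-1/2}v^T\sigma(h^L).$$
At initialization all weights are independent. The entries of each $W^l$ are $\mathcal N(0,1)$, and those of $v$ are uniform on $\{-1,1\}$. We write $f(w)\in\mathbb R^n$ for the outputs on the training set and run GD on $\mathcal L=\frac12|f-y|^2$.

For $L=1$ and the ReLU, let $u_i$ be the rows of $W^1$ and $D(u)=\operatorname{diag}(\mathbf 1\{x_j^Tu\ge0\})$. Then
$$f=m^{-1/2}\sum_{i=1}^m v_iD(u_i)Xu_i .$$
Freezing each gate matrix $D(u_i)$ at its initial value gives exactly the NQM of Zhu et al. (2024a).

**Tangent kernel.** The kernel $K(w)=\nabla f\,\nabla f^T$ is the sum $K^{\rm out}+K^{\rm hid}$ of the contributions of $v$ and of the other weights. Its top eigenvalue is $\lambda(w)$. At initialization these matrices converge to deterministic limits (Appendix A), which we mark with the subscript $\infty$.

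For the NQM, $a^TK^{\rm out}_\infty a=\mathbb E\,\psi_a(u)^2$ and $a^TK^{\rm hid}_\infty a=\mathbb E|\nabla\psi_a(u)|^2$, where $\psi_a(u)=a^T\sigma(Xu)$. Each vanishes exactly when $\psi_a\equiv0$. So the two matrices have the same range, and almost surely all outputs of the NQM lie in it. We work in this range and replace $y$ by its projection onto it. This subtracts a constant from $\mathcal L$, leaves GD unchanged, and makes both matrices positive definite.

**Assumption 1.** The activation is $C^3$ with $\sigma',\sigma'',\sigma'''$ bounded, and $K^{\rm out}_\infty$ and $K^{\rm hid}_\infty$ are positive definite.

**Assumption 2.** The top eigenvalue of $K_\infty$ is simple.

Tanh, sigmoid, softplus, Swish and GELU have the required smoothness. Definiteness is the usual kind of hypothesis in tangent kernel theory (Du et al., 2019). By the Perron–Frobenius theorem, Assumption 2 holds whenever $K_\infty$ has positive entries.

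**Dynamics equations.** Define
$$R(\theta)=\sqrt{\eta/m}\,\big(f(w_0+\sqrt m\,\theta)-y\big),\qquad J=\nabla R,\qquad A=JJ^T=\eta K .$$
Put $r_t=R(\theta_t)$, so that $\mathcal L(t)=\frac m{2\eta}|r_t|^2$. GD starts at $\theta_0=0$ and satisfies
$$\theta_{t+1}=\theta_t-J(\theta_t)^Tr_t,\qquad r_{t+1}=(I-B_t)r_t,\qquad B_t:=\bar J_tJ(\theta_t)^T,\tag{1}$$
where $\bar J_t$ is the average of $J$ over the segment $[\theta_t,\theta_{t+1}]$.

Let $J_0=J(0)$, $A_0=A(0)$ and $H(a)=\sum_ja_j\nabla^2R_j(0)$. Define a linear map $\Gamma$ on matrices by
$$\Gamma(ab^T)=H(a)J_0^Tb .$$

**Lemma 1 (Initialization).** *Consider the NQM, or a network satisfying Assumptions 1 and 2. There are constants $0<\mu<1<M$ such that for each fixed $\varepsilon>0$, w.h.p. the following hold for all $\delta\in[-1,2]$.*

- **(P1)** *$A_0\succeq\mu I$ and $|r_0|\le\varepsilon$. Some unit vector $\nu$ satisfies $\langle\nu,\Gamma(aa^T)\rangle\ge\mu|a|^2$ for all $a$.*
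- **(P2)** *For all $a$ and $S$, $|J_0\Gamma(S)|\le\varepsilon|S|$, $|\Gamma(S)|\le M|S|$ and $|H(a)\Gamma(S)|\le M|a||S|$.*
- **(P3)** *If $\zeta=J_0^Tb+\Gamma(S)$ and $|b|,|S|,|e|\le s\le1/3$, then*
$$|J(\zeta+e)^Ta-J_0^Ta-H(a)\zeta|\le M\sqrt{\log(1/s)}\,(s^2+|e|)\,|a| .$$
*For the NQM, moreover, $J(\theta)^Ta=J_0^Ta+H(a)\theta$ and $|H(a)|\le M|a|$.*

*If also $\delta\ge\omega_m/\sqrt m$, then:*

- **(P4)** *$A_0$ has a spectral projection $P$ on whose range its eigenvalues lie in $[2+(1-\varepsilon)\delta,\,2+\delta]$. Its other eigenvalues are at most $2+\delta-\mu$. Under Assumption 2, $P$ has rank one.*
- **(P5)** *There is a time $t_0$ with*
$$|(I-P)r_{t_0}|\le\varepsilon|Pr_{t_0}|,\qquad\sum_{t\le t_0}|r_t|\le\varepsilon\delta,\qquad t_0+\big|\log(\sqrt m\,|r_{t_0}|)\big|\le\varepsilon\log\omega_m .$$

The proof is in Appendix A. From now on we work on this event. The constant $\varepsilon\le\mu/4$ is chosen last, and no implied constant depends on it.

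**Lemma 2 (Invariant cone).** *Assume (P4) and let $0<\chi\le1$. If $|(I-P)r_t|\le\chi|Pr_t|$ and $|B_t-A_0|\le\mu\chi/8$, then $|(I-P)r_{t+1}|\le\chi|Pr_{t+1}|$ and*
$$|Pr_{t+1}|\ge\big(1+(1-\varepsilon)\delta-2|B_t-A_0|\big)|Pr_t| .$$

*Proof.* The lower bound follows from (1) and $|r_t|\le2|Pr_t|$. Its factor is at least $1+\delta-3\mu/4$. On $\ker P$ the norm of $I-A_0$ is at most $1+\delta-\mu$. Hence $|(I-P)r_{t+1}|\le\chi(1+\delta-3\mu/4)|Pr_t|$. ∎

## 3 Optimization dynamics in Neural Quadratic Models on general data

This section makes no assumption on the training set.

**Theorem 1 (Catapult dynamics on an arbitrary training set).** *Consider training the NQM by GD. There are constants $c,C>0$ such that w.h.p. the following hold simultaneously for all learning rates.*

1. *If $\omega_m/\sqrt m\le\delta\le2$, then $\sup_t\mathcal L(t)\ge cm\delta^2$.*
2. *If $-1\le\delta\le c$, the weights converge to a global minimizer, and $\sup_t\mathcal L(t)\le C(m\max(\delta,0)^2+\mathcal L(0))$.*
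3. *If $n=1$ or $d=1$, the same upper bound holds for $0\le\delta\le2-\omega_m/m$, and $\liminf_t\mathcal L(t)\le C$.*

Since $\mathcal L(0)$ is bounded in probability, the peak is $\Theta(m\delta^2)$ wherever both bounds apply.

*Proof of Theorem 1.*

**Increasing phase.** Choose $\alpha>0$ so small that $2M\alpha/\sqrt\mu\le1/3$, that $|J|\le3$ on the ball $|\theta|\le2\alpha\delta$, and that $|B_t-A_0|\le\mu\delta/16$ for steps inside this ball. Suppose that $|r_t|\le\kappa\delta$ for all $t$, where $\kappa\le\alpha/3$.

Let $T$ be the first time with $|\theta_T|>\alpha\delta$. Steps before $T$ have length at most $3\kappa\delta$, so they stay in the ball. Lemma 2 with $\chi=1$ gives $|Pr_{t+1}|\ge(1+\delta/2)|Pr_t|$ for $t_0\le t<T$. Therefore $T$ is finite, and summing the geometric series gives $\sum_{t<T}|r_t|\le2\varepsilon+4\kappa$.

Let $\Pi$ be the orthogonal projection onto $\ker J_0$. Then
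$$|\Pi\theta_T|\le\sum_{t<T}|H(r_t)\theta_t|\le M\alpha\delta(2\varepsilon+4\kappa).$$
Taylor's formula for $r_T-r_0$ gives
$$|(I-\Pi)\theta_T|\le\mu^{-1/2}|J_0\theta_T|\le\mu^{-1/2}(2\kappa\delta+2M\alpha^2\delta^2).$$
For small constants $\kappa$ and $\varepsilon$, these bounds add up to less than $\alpha\delta$. This contradiction proves part 1.

**Decreasing phase.** Moving in the direction $-\nu$ of (P1) lowers the whole kernel. So there is a stable reference point within distance $O(\delta)$ of the initialization. We add the squared distance to this point to a weighted loss, and show that the sum decreases even while the loss grows. This gives the next lemma, which is proved in Appendix B and implies part 2.

**Lemma 3.** *For the NQM, if $\varepsilon$ and $s=\max(\delta,|r_0|)$ are below a sufficiently small constant, then $\sup_t|r_t|=O(s)$, $\sum_t|r_t|^2=O(s)$, and $\theta_t$ converges.*

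**One example or one dimension.** If $n=1$, keep the active neurons and the coordinate of each $u_i$ along $x_1$. If $d=1$, group the neurons and the inputs by sign. In both cases the loss splits into at most two independent terms $\frac12(k\,u^Tv/\sqrt m-\tilde y)^2$, with constants $k>0$ and $\tilde y$. For one such term put
$$\bar y=\frac{\eta k\tilde y}{\sqrt m},\qquad z=\frac{\eta k^2u^Tv}m-\bar y,\qquad\Lambda=\frac{\eta k^2(|u|^2+|v|^2)}m .$$
Here $\Lambda$ is an eigenvalue of $\eta K$. A step of GD is $(u,v)\mapsto(u-zv,\,v-zu)$, so
$$z'=z\big(1-\Lambda+z(z+\bar y)\big),\qquad\Lambda'=(1+z^2)\Lambda-4z(z+\bar y).$$

The function $F=4-\Lambda+\bar yz$, whose positivity describes the region of Liang & Montúfar (2026), satisfies
$$F'=\big(1+z(z+\bar y)\big)F .$$
W.h.p. $F_0\ge\omega_m/m-|\bar yz_0|>0$ and $|\bar y|\le1/3$, so $F$ stays positive. From $2|z+\bar y|\le\Lambda<4+\bar yz$ we get $|z|\le3$ and $F\le5$. Thus $\mathcal L=O(m)$. This is the required bound for $\delta\ge c$, and part 2 covers $\delta\le c$.

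Finally, $\log(1+z(z+\bar y))\ge z^2/11-\bar y^2$ on this range. Since $F$ is bounded, $\limsup_T\frac1T\sum_{t<T}z_t^2\le11\bar y^2$. So the long-run average of $\mathcal L$ is $O(1)$, which proves part 3. ∎

## 4 Optimization dynamics in wide neural networks

Under Assumption 2 we write $P=pp^T$ and $q=\Gamma(pp^T)$. By (P1) and (P2), $\mu\le|q|\le M$. The formula for the derivative of a simple eigenvalue gives $2q=\eta\sqrt m\,\nabla\lambda(w_0)$. Define
$$\mathcal L_{\rm peak}:=\frac{2\delta^2}{\eta^3|\nabla\lambda(w_0)|^2}=\frac{m\delta^2}{2\eta|q|^2}=\Theta(m\delta^2).$$

### 4.1 Catapult dynamics in smooth deep networks

**Theorem 2 (Shape of the catapult).** *Consider a network satisfying Assumptions 1 and 2, or the NQM under Assumption 2. For every $\varepsilon_0>0$ there is $c>0$ such that w.h.p. the following holds for all $\delta\in[\omega_m/\sqrt m,\,c]$. The weights converge to a point with $\mathcal L=0$. There is a time $t_*$ such that for every $t\ge0$,*
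$$\left|\frac{\mathcal L(t)}{\mathcal L_{\rm peak}}-\operatorname{sech}^2\big(\delta(t-t_*)\big)\right|\le\varepsilon_0,\qquad\left|\frac{\eta\lambda(t)-2}\delta+\tanh\big(\delta(t-t_*)\big)\right|\le\varepsilon_0 .$$
*Moreover, $\big|\delta t_*/\log(\delta\sqrt m)-1\big|\le\varepsilon_0$.*

In particular, training starts at $\eta\lambda=2+\delta$ and ends within $\varepsilon_0\delta$ of $2-\delta$.

The proof expands the weights in iterated sums of the residuals, a discrete form of the Chen–Fliess expansion (Fliess, 1981). Put
$$b_t=-\sum_{k<t}r_k,\qquad S_t=-\sum_{k<t}r_kb_k^T .$$
Call a time $T$ *$(N,s)$-admissible* if $\sum_{t<T}|r_t|\le N$ and $\max_{t\le T}|b_t|\le s$.

**Lemma 4.** *Fix $N\ge1$, and let $s$ be small in terms of $N$. Let $\theta_{t+1}=\theta_t-J(\theta_t)^Tr_t$, with $\theta_0=0$, be driven by any vectors $r_t$ for which $T$ is $(N,s)$-admissible. Then, with constants depending on $N$,*
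$$R(\theta_t)-R(0)=A_0b_t+O(\varepsilon s+s^{3/2})\qquad(t\le T),\tag{2}$$
$$B_t=A_0+O(s)\qquad(t<T),\tag{3}$$
$$p^TB_tp=2+\delta+2\langle q,\Gamma(S_t)\rangle+O(\varepsilon s+s^{3/2})\qquad(t<T).\tag{4}$$
*Estimates (3) and (4) also hold with $A(\theta_t)$ in place of $B_t$.*

The proof is in Appendix C.

*Proof of Theorem 2.* Let $N=10/\mu$ and $\chi=\varepsilon+\sqrt\delta$. We prove all the estimates with error $O(\chi)$, which suffices. For $t\ge t_0$ define
$$z_t=p^Tr_t,\qquad U_t=\frac{|q||z_t|}\delta,\qquad V_t=1-\frac{|q|^2}\delta\sum_{t_0\le k<t}z_k^2,\qquad\tau_t=\delta\sum_{t_0\le k<t}U_k ,$$
and let $\Delta\tau_t=\delta U_t$. By (P5), $t_0$ is $(N,N\delta)$-admissible. Let $T\ge t_0$ be any $(N,N\delta)$-admissible time.

**Reduction to a rotation.** By (3), $|B_t-A_0|=O(\delta)\le\mu\chi/8$. So Lemma 2 applies, and $z_t\neq0$ for $t_0\le t\le T$. Together with (2), this gives, for such $t$,
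$$r_t=z_t\big(p+O(\chi)\big)=O(\delta),\qquad b_t=\tfrac12z_tp+O(\chi\delta).\tag{5}$$
Hence $r_kb_k^T=\frac12z_k^2pp^T+O(\chi\delta|r_k|)$ for $k\ge t_0$. The times $k<t_0$ contribute $O(\varepsilon^2\delta^2)$ to $S_t$. Summing over $k$ turns (4) into
$$p^TB_tp=2+\delta V_t+O(\chi\delta).$$
Also $p^TB_t(I-P)r_t=O(\delta\chi|z_t|)$. Therefore $z_{t+1}=-(1+\delta V_t+O(\chi\delta))z_t$, and
$$U_{t+1}=U_t+\Delta\tau_t\big(V_t+O(\chi)\big),\qquad V_{t+1}=V_t-\Delta\tau_t\,U_t .\tag{6}$$

The complex number $Z_t=V_t+iU_t$ thus satisfies $Z_{t+1}=(1+i\Delta\tau_t)Z_t+O(\chi\Delta\tau_t)$. We have $Z_{t_0}=1+O(\chi)$, $\Delta\tau_t=O(\delta)$ and $\tau_T\le MN$. Consequently
$$Z_t=e^{i\tau_t}+O(\chi),\qquad t_0\le t\le T.\tag{7}$$
Since $U_t>0$ and the increments of $\tau_t$ are $O(\delta)$, this forces $\tau_T\le\pi+O(\chi)$. By (5) and (7),
$$\sum_{t\le T}|r_t|\le\frac{\pi+O(\chi)}\mu<N,\qquad|b_{T+1}|\le|b_T|+|r_T|\le\frac{3/2+O(\chi)}\mu\,\delta<N\delta .$$
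So $T+1$ is admissible, and by induction every time is. In particular $\sum_t|r_t|\le N$. As $J$ is bounded along the path, the weights converge and the loss tends to zero.

**Increasing and decreasing phases.** By (6), $U_t$ increases as long as $V_t\ge1/2$. Since $U_t\to0$, the decreasing sequence $V_t$ falls below $1/2$. By (7) its limit is then $-1+O(\chi)$. Let $t_*$ be the first time with $V_t\le0$, and put $\bar V_t=-\tanh(\delta(t-t_*))$.

By (6) and (7), $V_{t+1}=V_t-\delta(1-V_t^2)+O(\chi\delta)$. The sequence $\bar V_t$ satisfies the same relation. Their difference $g_t=V_t-\bar V_t$ obeys
$$g_{t+1}=\big(1+\delta(V_t+\bar V_t)\big)g_t+O(\chi\delta),\qquad g_{t_*}=O(\delta).$$
Both $V_t$ and $\bar V_t$ are positive before $t_*$ and non-positive from $t_*$ on. So this recursion does not expand when it is run away from $t_*$ in either direction of time. When $|t-t_*|\ge1/\delta$, it contracts by a factor $1-\Omega(\delta)$. Hence $g_t=O(\chi)$ for all $t\ge t_0$, and
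$$U_t^2=1-\bar V_t^2+O(\chi)=\operatorname{sech}^2\big(\delta(t-t_*)\big)+O(\chi).$$

By (5), $\mathcal L(t)/\mathcal L_{\rm peak}=U_t^2+O(\chi)$. Since $A(\theta_t)=A_0+O(\delta)$ and $A_0$ has a spectral gap of at least $\mu$,
$$\eta\lambda(t)=p^TA(\theta_t)p+O(\delta^2)=2+\delta V_t+O(\chi\delta).$$
This proves both estimates for $t\ge t_0$. For $t<t_0$ they follow from (P5), (4) and $1-O(\chi)\le\bar V_{t_0}\le\bar V_t\le1$.

**Time of the peak.** Taking logarithms in (6) gives
$$\log\frac{U_{t_*}}{U_{t_0}}=\delta\sum_{t_0\le t<t_*}\big(\bar V_t+O(\chi)\big)=\big(1+O(\chi)\big)\delta(t_*-t_0)+O(1).$$
By (P5), the left side is $\log(\delta\sqrt m)+O(1+\varepsilon\log\omega_m)$, and $t_0\le\varepsilon\log\omega_m$. The last claim follows because $\delta\sqrt m\ge\omega_m\to\infty$. ∎

### 4.2 Catapult dynamics in two-layer ReLU networks

The ReLU network does not satisfy (P3). A fraction of order $\delta$ of its neurons can switch gates during the spike, which affects the kernel at leading order. For positively correlated inputs we show that the net effect of switching is to turn gates off, and that this lowers the kernel.

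**Theorem 3 (Catapult dynamics in the ReLU network).** *Suppose that $x_j^Tx_k>0$ for all $j,k$ and that no two inputs are parallel. There are $c,C>0$ such that for each fixed $\delta\in(0,c]$, w.h.p. GD on the two-layer ReLU network converges to a point with zero loss, and*
$$cm\delta^2\le\sup_t\mathcal L(t)\le Cm\delta^2 .$$

The proof is in Appendix D. The positivity condition holds, for example, for inputs with positive coordinates.

### 4.3 The interval of learning rates must depend on the model

**Proposition 1.** *Let $n=d=L=1$ and $x_1=1$. For every $\delta>0$ there is an activation satisfying Assumptions 1 and 2 such that, for almost every label and every width, GD almost surely does not converge.*

*Proof.* Take $\sigma=1+\alpha\tanh$ with $0<\alpha<1$. Then $K(w)\ge(1-\alpha)^2$ for all $w$, while $\lambda_0\le(1+\alpha)^2+\alpha^2$. For small $\alpha$ we thus have $\eta K(w)>2$ everywhere.

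If the weights converge, their limit is a critical point, so $r_t\to0$. Also $B_t$ tends to a limit above $2$. By (1), some $r_t$ must then be exactly zero. For a fixed initialization, $r_t$ is an analytic function of $y$. Its derivative at $y=f(w_0)$ is a nonzero multiple of $(1-\eta\lambda_0)^t$, so it has countably many zeros. Fubini's theorem completes the proof. ∎

## 5 Summary and Discussion

**Summary.** On an interval of super-critical learning rates independent of the width, the NQM catapults on every training set. So do smooth deep networks with a non-degenerate kernel, and two-layer ReLU networks with positively correlated inputs. In the smooth case the leading-order trajectory is determined by the first two derivatives of the network at initialization. This supports the proposal of Zhu et al. (2024a) to study the catapult through quadratic approximations.

**Future directions.** We have not determined the largest convergent learning rate of the NQM when $n,d\ge2$. Our constants are not tracked as $n$ grows with $m$. For ReLU networks with negatively correlated inputs, both sides of a kink can push a neuron towards it, and the argument of Appendix D does not apply. Our results concern optimization only, and leave the effect of the catapult on test error open.

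# Appendix

## A Proof of Lemma 1

We will see that $\lambda_0$ converges to a positive constant. So w.h.p. $\eta$ stays in a fixed compact subset of $(0,\infty)$, and powers of $\eta$ affect only constants. For fixed vectors $a,a',a''$ write
$$\mathcal T=\eta^{-3/2}\langle J_0^Ta,\,H(a')J_0^Ta''\rangle .$$

### A.1 The NQM

The map $R$ is quadratic, and $H(a)$ is block diagonal. Its $i$th block is
$$\sqrt\eta\begin{pmatrix}0&\xi\\ \xi^T&0\end{pmatrix},\qquad\xi=X^TD(u_i(0))a .$$
This gives (P3) and the last two bounds in (P2). The number $\mathcal T$ and the initial entries of $K^{\rm out}$ and $K^{\rm hid}$ are averages of $m$ i.i.d. variables of finite variance. They converge to constants at rate $O_{\mathbb P}(m^{-1/2})$.

### A.2 Smooth networks

Write $\|\phi\|_k=(\frac1m\sum_i|\phi_i|^k)^{1/k}$, and $\mathsf W^l=W^l/\sqrt m$ for $l\ge2$. W.h.p. $|\mathsf W_0^l|\le3$. Products of vectors below are coordinatewise. For each input, backpropagation reads
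$$\gamma^L=v,\qquad\beta^l=\sigma'(h^l)\gamma^l,\qquad\gamma^{l-1}=(\mathsf W^l)^T\beta^l .$$
The blocks of $\nabla f$ are
$$\beta^1x^T/\sqrt m,\qquad\beta^l\sigma(h^{l-1})^T/m\quad(2\le l\le L),\qquad\sigma(h^L)/\sqrt m .\tag{8}$$

We use the following result.

**Master Theorem** (Yang, 2020, Theorem 2.10). *Start from finitely many independent $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries, and finitely many independent standard Gaussian vectors. Generate $\phi^1,\dots,\phi^k$ by a fixed finite sequence of polynomially bounded coordinatewise maps and multiplications by these matrices or their transposes. Then for each polynomially bounded $\psi$, the average $\frac1m\sum_i\psi(\phi^1_i,\dots,\phi^k_i)$ converges almost surely to a finite constant.*

**Moments.** Apply this theorem to the matrices $\mathsf W_0^l$, the columns of $W_0^1$, and a Gaussian vector whose signs form $v_0$. Call a vector *regular* if it is a fixed finite combination of generated vectors, with coefficients that converge to constants. Each norm $\|\cdot\|_k$ of a regular vector is w.h.p. bounded. For regular $\phi,\phi'$, the number $\phi^T\phi'/m$ converges to a constant.

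Call a direction in $\theta$-space regular if its blocks are finite sums of terms of the form (8), built from regular vectors. The initial gradients are regular. Along a regular direction $\zeta=(\zeta^1,\dots,\zeta^{L+1})$, the derivatives at $\theta=0$ satisfy
$$\dot h^1=\sqrt m\,\zeta^1x,\qquad\dot h^l=\zeta^l\sigma(h_0^{l-1})+\mathsf W_0^l\big(\sigma'(h_0^{l-1})\dot h^{l-1}\big),\qquad\dot\gamma^L=\sqrt m\,\zeta^{L+1},$$
$$\dot\beta^l=\sigma''(h_0^l)\dot h^l\gamma_0^l+\sigma'(h_0^l)\dot\gamma^l,\qquad\dot\gamma^{l-1}=(\zeta^l)^T\beta_0^l+(\mathsf W_0^l)^T\dot\beta^l .$$
By induction all these vectors are regular. Hence the derivative of $\nabla f$ along $\zeta$ is again a regular direction.

Up to powers of $\eta$, the directions $J_0^Tb$, $\Gamma(S)$ and $H(a)\Gamma(S)$ are therefore regular when $a,b,S$ run over fixed bases. This proves the last two bounds in (P2), and the convergence of $K^{\rm out}$, $K^{\rm hid}$ and $\mathcal T$. For $\zeta$ as in (P3), linearity gives $\|\dot h^l\|_8+\|\dot\gamma^l\|_4=O(s)$.

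**Tails.** Each $\gamma_0^l$ is the image of $v_0$ under a matrix that depends only on the hidden weights. W.h.p. this matrix has norm at most a constant $M_1$. Condition on such hidden weights. Khintchine's and Markov's inequalities give
$$\mathbb P\big(\|\gamma_0^l\|_k>2M_1\sqrt k\big)\le2^{-k},\qquad k\ge2 .$$
For fixed $k$, the deterministic limit of $\|\gamma_0^l\|_k$ is thus at most $2M_1\sqrt k$. Use this convergence for $k\le k_0$ and a union bound for $k>k_0$, and then let $k_0\to\infty$. It follows that w.h.p. $\|\gamma_0^l\|_k\le3M_1\sqrt k$ for all integers $k\ge2$.

Let $\ell=\sqrt{\log(1/s)}$, $k=\lceil4\ell^2\rceil$ and $\Theta=9M_1\sqrt k$. Then
$$\|\gamma_0^l\mathbf 1\{|\gamma_0^l|>\Theta\}\|_2^2\le\Theta^{2-k}\|\gamma_0^l\|_k^k\le\Theta^2s^4 .$$
Splitting at the level $\Theta$, we obtain for every vector $\phi$
$$\|\gamma_0^l\min(1,|\phi|)\|_2=O\big(\ell(\|\phi\|_2+s^2)\big).\tag{9}$$

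**Proof of (P3).** Evaluate the network at $\theta=\zeta+e$, and put $\varrho=s^2+|e|$. A tilde denotes the remainder after the first-order term in $\zeta$. For example, $\tilde h=h-h_0-\dot h$.

We have $\|\tilde h^1\|_2=O(|e|)$. Taylor's formula bounds the remainder of $\sigma(h^l)$ in $\|\cdot\|_2$ by $O(\|\tilde h^l\|_2+\|\dot h^l\|_4^2)$. Multiplication by the perturbed weight matrix adds $O(s^2+|e|)$. So all forward remainders are $O(\varrho)$.

For the backward pass, drop the layer index and write
$$\tilde\beta=\sigma'(h)\tilde\gamma+\big(\sigma'(h)-\sigma'(h_0)\big)\dot\gamma+\big(\sigma'(h)-\sigma'(h_0)-\sigma''(h_0)\dot h\big)\gamma_0 .$$
The first bracket is coordinatewise $O(|\dot h|+\min(1,|\tilde h|))$. Its $\|\cdot\|_4$ norm is $O(s+\sqrt\varrho)$, so its product with $\dot\gamma$ is $O(\varrho)$ in $\|\cdot\|_2$. The second bracket is coordinatewise $O(\dot h^2+\min(1,|\tilde h|))$. Its product with $\gamma_0$ is $O(\ell\varrho)$, by (9) and $\|\dot h^2\gamma_0\|_2\le\|\dot h\|_8^2\|\gamma_0\|_4$.

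Thus $\|\tilde\beta^l\|_2=O(\|\tilde\gamma^l\|_2+\ell\varrho)$. Also $\|\tilde\gamma^{l-1}\|_2=O(\|\tilde\beta^l\|_2+\varrho)$ and $\|\tilde\gamma^L\|_2\le|e|$. So all backward remainders are $O(\ell\varrho)$. Substituting into (8) proves (P3).

### A.3 The remaining claims, for both models

**(P1) and (P2).** The substitution $v_0\mapsto-v_0$ preserves the law of the initialization and changes the sign of $\mathcal T$. So the constant limit of $\mathcal T$ is zero, which completes (P2).

Let $\nu$ have last block $v_0/\sqrt m$ and all other blocks zero. Then $A(s\nu)=\eta\big(K^{\rm out}(w_0)+(1+s)^2K^{\rm hid}(w_0)\big)$. Differentiating at $s=0$ gives
$$\langle\nu,\Gamma(aa^T)\rangle=\eta\,a^TK^{\rm hid}(w_0)a .$$
The two lower bounds in (P1) follow from $K^{\rm hid}_\infty\succ0$.

Lyapunov's central limit theorem, applied to $v_0$ given the hidden weights, shows that $f(w_0)$ converges in law to $\mathcal N(0,K_\infty^{\rm out})$. Hence $|r_0|=O_{\mathbb P}(m^{-1/2})$.

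**(P4).** Let $P$ be the spectral projection for those eigenvalues of $K(w_0)$ that converge to the top eigenvalue of $K_\infty$. Under Assumption 2 there is only one. For the NQM they differ by $O_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(\delta)$. The other eigenvalues stay a constant distance below them. This gives (P4), after decreasing $\mu$ if necessary.

**(P5).** The projection $P$ converges to a deterministic one, and $K_\infty^{\rm out}\succ0$. So $1/(\sqrt m\,|Pr_0|)=O_{\mathbb P}(1)$. By (P3) with $\zeta=0$, the map $J$ is continuous at $0$ uniformly in $m$. By induction, for each fixed $t$ and uniformly in $\eta$,
$$B_t=A_0+o_{\mathbb P}(1),\qquad r_t=(I-A_0)^tr_0+o_{\mathbb P}(m^{-1/2}).\tag{10}$$
By (P4) with $\varepsilon\le\mu/4$, applying $I-A_0$ does not decrease $|Pr|$, and it multiplies $|(I-P)r|/|Pr|$ by at most $1-\mu/6$. So the first inequality in (P5) holds with limiting probability as close to $1$ as we wish when $t_0$ is a large constant. For each constant $t_0$, the other two hold w.h.p. Hence a suitable $t_0$ exists w.h.p. ∎

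## B Proof of Lemma 3

We may assume $s>0$. Define the linearized kernel $\hat A(\theta)$ as the symmetric matrix with
$$b^T\hat A(\theta)b=b^TA_0b+2\langle\theta,\Gamma(bb^T)\rangle .$$
Let $\pi_*=-s\nu/\mu$ and $G=2I-\hat A(\pi_*)$. By (P1), $sI\preceq G\preceq3I$ for small $s$. At a point $\theta$ with residual $r$, Jacobian $J$ and kernel $A$, put
$$a=A^{-1}r,\qquad\pi=\theta-J^Ta,\qquad\Phi=r^Ta+2|\pi-\pi_*|^2 .$$

We have $\Phi(0)=O(s^2)$. So there is a constant $C_1\ge1$ such that $\Phi(\theta)\le\Phi(0)$ and $\frac\mu2I\preceq A\preceq3I$ together imply $|\theta|,|r|\le\rho:=C_1s$. Assume $|\theta|,|r|\le\rho$, and mark the next iterate by a prime. Then $|\theta'|=O(\rho)$, so both $A$ and $A'$ lie between $\frac\mu2I$ and $3I$. The implied constants below do not involve $C_1$.

Put $\chi=\varepsilon+\rho$. By (P2) and $J=J_0+O(\rho)$,
$$\langle J^Tb,H(b')J^Tb''\rangle=O(\chi|b||b'||b''|).\tag{11}$$
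Since $R$ is quadratic, (11) gives
$$r'=(I-A)r+O(\chi|r|^2),\qquad A'=A+O(\chi|r|),\qquad a'=a-r+O(\chi|r|^2).$$
Therefore
$$r'^Ta'-r^Ta=r^T(A-2I)r+O(\chi|r|^3).\tag{12}$$

Next, $\pi'-\pi=H(a')J^Tr-J^T(a'-a+r)$ exactly. We also have $a-r=-\frac12r+\frac12A^{-1}(2I-A)r$ and $2I-A=G+O(\rho)$. Hence
$$\pi'-\pi=-\tfrac12\Gamma(rr^T)+O\big(\chi|r|^2+|r||Gr|\big).$$
Since $|\pi-\pi_*|=O(\rho)$ and $|\pi'-\pi|=O(|r|^2)$, it follows that
$$2|\pi'-\pi_*|^2-2|\pi-\pi_*|^2=-r^T\big(\hat A(\pi)-\hat A(\pi_*)\big)r+O\big(\rho\chi|r|^2+\rho|r||Gr|\big).\tag{13}$$

By (11) again, $A=\hat A(\theta)+O(\rho^2)=\hat A(\pi)+O(\rho\chi)$. So the current kernel cancels when we add (12) and (13):
$$\Phi'-\Phi=-r^TGr+O\big(\rho\chi|r|^2+\rho|r||Gr|\big).$$
As $|Gr|^2\le3r^TGr$, the last error term is at most $\frac12r^TGr+O(\rho^2|r|^2)$. For small $\varepsilon$ and $s$ we conclude that
$$\Phi'-\Phi\le-\tfrac s2|r|^2+O(C_1s\chi|r|^2)\le-\tfrac s4|r|^2 .$$

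By induction, $|\theta_t|,|r_t|\le\rho$ for all $t$, and $\sum_t|r_t|^2\le4\Phi(0)/s=O(s)$. The increments of $\pi_t$ are then summable, and $\theta_t-\pi_t\to0$. So $\theta_t$ converges. ∎

## C Proof of Lemma 4

Admissibility gives $|r_t|\le2s$ for $t<T$ and $|S_t|\le Ns$ for $t\le T$. Put $\zeta_t=J_0^Tb_t+\Gamma(S_t)$, $e_t=\theta_t-\zeta_t$ and $\ell=\sqrt{\log(1/s)}$. By definition,
$$\zeta_{t+1}-\zeta_t=-J_0^Tr_t-H(r_t)J_0^Tb_t .$$
As long as $|e_t|\le s$, (P3) at scale $Ns$ gives
$$e_{t+1}-e_t=-H(r_t)\Gamma(S_t)+O\big(\ell(s^2+|e_t|)|r_t|\big).$$
Summation by parts and (P2) give
$$-\sum_{k<t}H(r_k)\Gamma(S_k)=H(b_t)\Gamma(S_t)+\sum_{k<t}H(b_{k+1})\Gamma(r_kb_k^T)=O(s^2).$$
Thus $|e_t|\le C\ell s^2+C\ell\sum_{k<t}|r_k||e_k|$. By Gronwall's inequality,
$$|e_t|\le C\ell s^2\exp(CN\ell)\le s^{7/4}$$
for small $s$, because $\ell=o(\log(1/s))$. By induction this holds for all $t\le T$.

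Every point of $[0,\theta_t]$ or $[\theta_t,\theta_{t+1}]$ has the form $\zeta+e$. Here $\zeta$ is the corresponding point of $[0,\zeta_t]$ or $[\zeta_t,\zeta_{t+1}]$, and $|e|\le s^{7/4}$. At such a point, (P3) gives
$$J^Ta=J_0^Ta+H(a)\zeta+O(s^{3/2}|a|)=J_0^Ta+O(s|a|).$$
This proves (3). It also gives $R(\theta_t)-R(0)=J_0\theta_t+O(s^2)$, and (2) follows from (P2).

Finally, with $\bar\zeta_t=\frac12(\zeta_t+\zeta_{t+1})$,
$$p^TB_tp=2+\delta+\langle q,\zeta_t+\bar\zeta_t\rangle+O(s^{3/2}).$$
Now $|J_0q|\le\varepsilon$ and $S_{t+1}-S_t=O(s^2)$, which proves (4). For $A(\theta_t)$, replace $\bar\zeta_t$ by $\zeta_t$. ∎

## D Proof of Theorem 3

The network and its NQM share $r_0$, $J_0$ and $A_0$. We take $\Gamma$, $p$ and $q$ from the NQM. The functions $\sigma(x_j^Tu)$ have kinks on distinct hyperplanes, so they are linearly independent and $K_\infty\succ0$ on $\mathbb R^n$. The entries of $K_\infty$ are positive. By the Perron–Frobenius theorem Assumption 2 holds, and w.h.p. we may take all entries of $p$ bounded below by a positive constant.

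In this appendix we absorb $\sqrt\eta$ into $X$. A neuron $w_i=(u_i,v_i)$ then evolves by
$$w_i(t+1)=w_i(t)-\mathsf J(w_i(t))^Tr_t,\qquad\mathsf J(u,v)=\big(vD(u)X,\;D(u)Xu\big).$$
Equation (1) holds with $B_t=\frac1m\sum_iB_{i,t}$. Here $B_{i,t}$ is the average of $\mathsf J$ over the step of neuron $i$, multiplied by $\mathsf J(w_i(t))^T$.

### D.1 The expansion with switching gates

**Lemma 5.** *Fix $N\ge1$ and a small $s>0$. W.h.p. there is a set $\mathcal I$ of $O(sm)$ neurons such that the following holds for every $(N,s)$-admissible $T$. Estimates (2) and (3) hold for the ReLU network, and (4) holds after adding*
$$\mathcal K_t=\frac1m\sum_{i\in\mathcal I}\Big(p^TB_{i,t}p-|\mathsf J(w_i(0))^Tp|^2\Big)$$
*to its right side. Each $i\in\mathcal I$ has $|w_i(0)|\le s^{-1/4}$. Up to time $T$, it moves by $O(s^{3/4})$ and at most one of its gates switches.*

*Proof.* Fix a neuron. Let $n_i=|w_i(0)|\ge1$ and $\rho_t=\max_{k\le t}|w_i(k)-w_i(0)|$. Gronwall's inequality gives $|w_i(t)|=O(n_i)$, so each step has length $O(sn_i)$.

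For a fixed gate matrix, the update is bilinear in $(r_k,w_i(k))$. Write $w_i(k)$ as $w_i(0)$ plus a displacement, and use $|b_k|\le s$. This shows that the sum of such updates over any time interval in $[0,t)$ is $O(I_t)$, where
$$I_t=sn_i+\sum_{k<t}|r_k|\rho_k .$$

Suppose that no gate other than $j$ has switched at times before $t$. We claim that $\rho_t=O(I_t)$. This is immediate if gate $j$ has not switched either. Otherwise put $h_k=x_j^Tu_i(k)$. On both sides of a switch, $h_k=O(sn_i)$. Applying the preceding bound on each maximal interval of constant gates gives $h_k=O(I_t)$ for all $k\le t$.

The updates with gate $j$ on and off differ by $-r_{k,j}\,(v_i(k)x_j,\,h_k)$. So the extra displacement of $v_i$ is $O(NI_t)$. The extra displacement of $u_i$ is parallel to $x_j$, and is $O(I_t)$ by the bound on $h_k$. This proves the claim. Gronwall's inequality now gives $\rho_t\le C_1sn_i$.

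Call gate $j$ *exposed* if $|x_j^Tu_i(0)|\le C_1sn_i|x_j|$. By induction on $t$, a neuron with at most one exposed gate never switches an unexposed gate, and satisfies $\rho_T\le C_1sn_i$. Let $\mathcal I$ consist of the neurons with exactly one exposed gate and $n_i\le s^{-1/4}$. Let $\mathcal I'$ consist of the other neurons that have an exposed gate.

For small $s$, exposure of one gate, or of two, forces the component of $u_i(0)$ in the span of the corresponding inputs to be $O(s(1+|u^\perp|))$. Here $u^\perp$ is the orthogonal component, which is independent of it. Two inputs span a plane, since they are not parallel. Gaussian integration and the law of large numbers therefore give, w.h.p.,
$$\frac1m\sum_{i\in\mathcal I}n_i^2=O(s),\qquad\frac1m\sum_{i\in\mathcal I'}n_i^2=O(s^2).$$

Now drive the NQM with the same vectors $r_t$, and apply Lemma 4 to it. We compare the two models neuron by neuron.

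- A neuron outside $\mathcal I\cup\mathcal I'$ contributes equally to both.
- A neuron in $\mathcal I'$ contributes $O(n_i^2/m)$ to $R$ and to $B_t$ in both.
- A neuron in $\mathcal I$ contributes $O(n_i^2/m)$ to $B_t$. Its contribution to $R$ in both models stays within $O(sn_i^2/m)$ of its initial value. Its contribution to $B_t$ in the NQM stays within $O(sn_i^2/m)$ of its contribution to $A_0$.

Summing over the neurons proves the lemma. ∎

Since $s$ can be arbitrarily small, Lemma 5 gives (10) for the ReLU network. So (P5) holds for it, by the proof in Appendix A.3. We define $\chi,z_t,U_t,V_t,\tau_t$ as in the proof of Theorem 2.

### D.2 Increasing phase

Apply Lemma 5 with $N=1$ and $s=\alpha\delta$. Choose the constant $\alpha\le1/30$ so that (3) gives $|B_t-A_0|\le\delta/8$. By (P5), $t_0+1$ is $(1,\alpha\delta)$-admissible. Up to any such time, Lemma 2 gives $|r_t|\le2|z_t|$ and $|z_{t+1}|\ge(1+\delta/2)|z_t|$ for $t\ge t_0$. So there is a last such time, $t_1$.

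We have $|r_{t_1}|\le2|r_{t_1-1}|\le4\alpha\delta$. Geometric growth then gives $\sum_{t\le t_1}|r_t|\le\varepsilon\delta+24\alpha<1$. Since $t_1+1$ is not admissible, (2) yields
$$\alpha\delta<|b_{t_1+1}|\le2|r_{t_1}|/\mu+O(\chi\delta).$$
Consequently
$$U_{t_1}\ge\kappa:=\mu^2\alpha/8,\qquad\tau_{t_1}\le M.\tag{14}$$
This proves the lower bound on the loss.

### D.3 Switching lowers the kernel

Put $\tau_*=2M+2+30/\kappa$ and $N=5\tau_*/\mu$. Let $T\ge t_1$ be $(N,N\delta)$-admissible, as $t_1$ is. Apply Lemma 5 with $s=N\delta$. The derivation of (5) is unchanged, and $z_{t+1}=-(1+O(\delta))z_t$. Equation (6) becomes
$$U_{t+1}=U_t+\Delta\tau_t\big(V_t+\mathcal K_t/\delta+O(\chi)\big),\qquad V_{t+1}=V_t-\Delta\tau_t\,U_t .\tag{15}$$

Fix $i\in\mathcal I$, with exposed gate $j$, and let $h_t=x_j^Tu_i(t)$. Let $\xi_+$ and $\xi_-$ be the values of $X^TDp$ with this gate on and off. Then $\xi_+=\xi_-+p_jx_j$. Put $a_\pm=x_j^T\xi_\pm$. Positivity of $p$ and of the inner products gives
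$$a_-\ge0,\qquad a_+-a_-=\Omega(1),\qquad|\xi_+|\ge|\xi_-| .$$
By (5), the $k$th coordinate of $r_t$ is $z_tp_k(1+O(\chi))$. All terms of $x_j^TX^TDp$ are non-negative, so
$$h_{t+1}=h_t-v_i(0)\,z_t\,a_\pm\big(1+O(\chi)\big),$$
where the sign is given by the state of the gate at time $t$.

Call $t$ *rising* if $v_i(0)z_t<0$, and *falling* otherwise. Rising and falling times alternate. A gate that is off at a falling time is off at the next time. If the gate is off at a rising time $t$, there are two cases.

- It is off at $t+1$. Then $h_{t+2}\le h_{t+1}<0$ and $h_{t+2}=h_t+O(\chi|z_t|)$.
- It is on at $t+1$, which we call a *visit*. Then $h_t=O(\delta)$ and $h_{t+2}\le h_t-\Omega(|z_t|)$.

In both cases the gate is off at $t+2$. Add these increments from the first visit to the last, and use $\sum_{t<T}|z_t|\le N$. This gives
$$\sum_{\rm visits}|z_t|=O(\delta+\chi N)=O(\chi),$$
where a visit cut off by time $T$ contributes $O(\delta)$.

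Let $T_i$ be the first time in $[t_0,T]$ at which the gate is off, or $\infty$ if there is none. We have shown that, apart from steps of total $\tau$-length $O(\chi)$, the gate is on throughout step $t$ for $t<T_i$ and off throughout step $t$ for $t\ge T_i$.

The part of $p^TB_{i,t}p$ that comes from differentiating in $v_i$ involves only the Lipschitz function $p^T\sigma(Xu_i)$. It stays within $O(\sqrt s)$ of its initial value. So the $i$th term of $\mathcal K_t$ is $O(1)$ on the exceptional steps. On the other steps it equals $k_{i,t}+O(\chi)$, where
$$k_{i,t}=|\xi_+|^2\,\mathbf 1\{t<T_i\}+|\xi_-|^2\,\mathbf 1\{t\ge T_i\}-|X^TD(u_i(0))p|^2 .$$

The sequence $k_t=\frac1{m\delta}\sum_{i\in\mathcal I}k_{i,t}$ is non-increasing. Since $|\mathcal I|=O(\delta m)$,
$$\sum_{t_0\le t<T}\Delta\tau_t\,|\mathcal K_t/\delta-k_t|=O(\chi).\tag{16}$$
By (P5), each neuron moves by $O(\varepsilon\delta n_i)$ up to time $t_0$. So w.h.p. only $O(\varepsilon\delta m)$ neurons have switched a gate by then, and $k_{t_0}=O(\varepsilon)$.

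### D.4 Decreasing phase

Put $E_t=V_t+k_t$. Then $E_{t_0}\le2$ and $E_{t+1}\le E_t-\Delta\tau_tU_t$. Let $\Psi$ be the continuous function with $\Psi(0)=0$ and slope $E_t$ on $[\tau_t,\tau_{t+1}]$. It is concave. By (15) and (16),
$$U_t=\Psi(\tau_t)+O(\chi),\qquad t_0\le t\le T.$$

Suppose $\tau_T\ge\tau_*$. By (14), $\Psi(\tau_{t_1})\ge\kappa-O(\chi)$. Also $\Psi(\tau_T)\ge-O(\chi)$, because $U_T\ge0$. Concavity gives $U_t\ge\kappa/3$ whenever $\tau_{t_1}\le\tau_t\le\tau_T/2$. So beyond $\tau_T/2$ the slope of $\Psi$ is at most
$$2-\frac\kappa3\Big(\frac{\tau_T}2-M-1\Big)\le-3 .$$
Then $\Psi(\tau_T)\le\tau_T-\frac32\tau_T\le-1$, a contradiction.

Hence $\tau_T<\tau_*$, and $U_t\le2\tau_*+1$ for $t\le T$. By (5), both $\sum_{t\le T}|r_t|$ and $|b_{T+1}|/\delta$ are at most $(3\tau_*+2+O(\chi))/\mu<N$. So $T+1$ is admissible, and by induction every time is.

Therefore $|r_t|=O(\delta)$ for all $t$, which is the upper bound on the loss. Finally, $\sum_t|r_t|\le N$, so the weights converge and the loss tends to zero. ∎
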